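# The Minimax Rate of Private Sparse Mean Estimation with an Untrusted Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines holds $n$ samples from $N(\mu,I_d)$, where $\mu$ is bounded and $s$-sparse. Everything the central server receives must be $\epsilon$-differentially private for each record. Zhang, Nakada and Zhang (2024) gave the upper bound $sd/(mn\epsilon^2)$ for the squared error and described it as optimal. We show that it is not, and we determine the minimax risk of fully interactive protocols up to absolute constants, including all logarithmic factors. Our lower bound holds for all $m,n,d,s$ and $\epsilon\le1$. The matching upper bound holds under a sample size condition that is necessary up to a polylogarithmic factor.

## 1 Introduction

### 1.1 Overview

In federated learning, several institutions fit a model together while keeping their records. If the coordinating server is untrusted, each institution must privatize its own messages. With one record per machine this is local differential privacy, where sparse estimation costs a full factor of the dimension. With a single machine it is central differential privacy, where the dimension enters only through a logarithm.

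Zhang, Nakada and Zhang [1] studied the range between these extremes for sparse Gaussian means. Their Theorems 1 and 2 state a lower bound of order $\min\{s/n,\,sd/(mn\epsilon^2)\}$ and an upper bound of order $sd/(mn\epsilon^2)$. The lower bound cannot hold as stated. For $d=s=1$ and $m=n=\epsilon^{-2}$ it has order $1/n$, whereas averaging the signs of the records with Laplace noise gives risk $O(1/n^2)$.

This paper finds the correct rate. Our contributions are as follows.

- We prove a lower bound for protocols with any number of rounds and unrestricted reuse of data. It identifies the cost of locating the support, which passes from linear to logarithmic dependence on $d$ as $n$ grows.
- We construct a pure $\epsilon$-private protocol that matches this bound up to a constant factor. It replaces $sd/(mn\epsilon^2)$ by a search term of at most $sd/(mn^2\epsilon^2)$, plus terms that are logarithmic in $d$.
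- We identify regimes of strong privacy in which an unknown support costs only a constant factor, and others in which distrusting the server costs only a constant factor.

### 1.2 Related Work

For $n=1$, the rate $sd/(m\epsilon^2)$ was developed in [2, 3, 4]. For $m=1$, sparse means are treated in [5, 6]. Li, Tian, Feng and Yu [7] give nearly optimal federated rates for univariate means and low-dimensional regression, and upper bounds for sparse regression. Federated lower bounds through the van Trees inequality appear in [8], and dense models are studied further in [9, 10]. Kent, Berrett and Yu [11] showed, for user-level privacy and up to logarithms, that large local samples remove the polynomial dependence on $d$. We know of no published work that determines the record-level sparse rate for general $m$ and $n$.

The closest lower bound technique is that of Braverman et al. [12], which combines a direct sum argument with Jayram's inequality [13]. Duchi and Rogers [3] transferred it to local privacy. That method needs bounded likelihood ratios and loses logarithms for Gaussians. We control the tail of the likelihood ratio in three ways, one of which stops the protocol early. The order $n\epsilon^2$ for the information in a private message about independent records is known; see [14].

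Our protocol also draws on earlier ideas. These are exponential mechanisms with robust scores [15, 16], sequential elimination [17, 4], voting for large coordinates [18], colourings of Hamming space [19], Lipschitz extensions [20], superposition coding [21], and classical group testing.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. In each statement, $C_0$ is a sufficiently large absolute constant. We write $\psi(x)=\min(x,x^2)$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A *column* consists of one coordinate of all records in a sample.

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism is $\epsilon$-differentially private if replacing one record changes its output density by a factor of at most $e^\epsilon$. We use two standard mechanisms. If one record changes a statistic by at most $\Delta$, adding Laplace noise of scale $\Delta/\epsilon$ is $\epsilon$-private. If one record changes each score $f(z)$ by at most $\Delta$, drawing $z$ with probability proportional to $e^{-\epsilon f(z)/(2\Delta)}$ is $\epsilon$-private [15].

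### 2.2 Federated Learning

A protocol consists of a public random seed and finitely many messages. The past transcript determines which machine speaks next. The message has a density that depends on the past transcript and that machine's data. Private randomness is covered by integrating it out. The transcript $Z$ therefore has a density of the form
$$p(z\mid x_1,\dots,x_m)=\prod_{i=1}^m g_i(z,x_i).$$
The protocol is private if this density is $\epsilon$-differentially private. Machines may speak repeatedly and may see all earlier messages.

### 2.3 Problem Formulation

The $mn$ records are independent $N(\mu,I_d)$ vectors. For $1\le s\le d$ and $0<\epsilon\le1$, define
$$\mathcal R^*=\inf\ \sup_{\|\mu\|_0\le s,\ \|\mu\|_\infty\le1}\mathbb E\|\hat\mu(Z)-\mu\|_2^2,$$
where the infimum is over private protocols and estimators.

## 3 The Optimal Rate in the Untrusted Central Server Setting

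Put
$$L=\log\frac{ed}{s},\qquad B=n\epsilon^2,\qquad u=\frac{d}{mB},$$
$$\ell_0=\min\Big\{B,\ \log m,\ \frac{mB}{s}\Big\},\qquad \ell=\log(e+u)+\ell_0,\qquad \Psi=\frac{\log^2(1+\sqrt{\ell u})}{\ell}.$$
The rate is
$$\mathcal R=\frac{sL}{mn}+\frac{s\Psi}{n}+\frac{s(s+L)}{mn^2\epsilon^2}+\frac{s^2L^2}{m^2n^2\epsilon^2}.\tag{3.1}$$

**Theorem 1.** *For all parameter values, $\mathcal R^*\ge c\min(s,\mathcal R)$. Moreover, if $\mathcal R^*\le s\gamma^2$ for some $0<\gamma\le c$, then $m\psi(n\epsilon)\ge cs\,(L+\log(1/\gamma))$.*

The first and last terms of (3.1) are present even with a trusted server. The third arises because machines randomize separately. The second is the cost of searching for the support. Each machine reveals $O(B)$ nats about its data, so $u$ is the number of coordinates per available nat.

The next theorem shows that no further term is needed.

**Theorem 2.** *If*
$$m\psi(n\epsilon)\ge C_0\,sL\log^4(e+s/\mathcal R),\tag{3.2}$$
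*then $\mathcal R^*\le C\min(s,\mathcal R)$. The protocol uses each record in at most one message.*

By the second part of Theorem 1, condition (3.2) is necessary for risk of order $\mathcal R\ll s$, apart from its last factor. When $\mathcal R\le1$, the last two terms of (3.1) give $m\psi(n\epsilon)\ge sL/\sqrt{\mathcal R}$. Thus (3.2) holds automatically when $\mathcal R$ is small.

**Corollary 1.** *Whenever $\mathcal R\le c/\log^8(es)$, we have $\mathcal R^*\asymp\mathcal R$.*

Several cases help to read the formula.

- **Many machines.** Always $\Psi\le u$, and $\Psi\asymp u$ when $\ell u\lesssim1$. The search term then has order $sd/(mn^2\epsilon^2)$, a factor $n$ below the bound of [1].
- **High dimension.** Always $\Psi\lesssim\log(1+u)\le L+s/(mB)$. Hence accurate estimation is possible with $d$ far larger than $mn$.
- **The transition.** For $s=\epsilon=1$, $m=n$ and $d=n^2$, the risk has order $(\log\log n)^2/(n\log n)$.
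- **Strong privacy.** If $mB\le s/L$ and $s\ge L$, then $\mathcal R\asymp\frac{s^2}{mn^2\epsilon^2}(1+L^2/m)$. For $m\ge L^2$ this is the rate with known support. For $m\le L^2$ it is the rate with a trusted server.

## 4 A Rate-Optimal Protocol

### 4.1 Methods and Algorithms

Every message is computed privately from a fresh *batch* of at most $n$ records. The *cost* of a procedure is the largest total number of records it can use. A procedure of cost at most $mn/2$ can be run on $m$ machines: move to the next machine whenever a batch does not fit. Its transcript is $\epsilon$-private, because each record affects one message density.

Most messages come from the following **certificate mechanism**.

A *claim* $\kappa$ is an inequality $y_j\le\theta$ or $y_j\ge\theta$ about the mean $y$ of a batch. Its violation $v_\kappa(y)$ is $y_j-\theta$ or $\theta-y_j$, respectively. A *certificate* is a set of claims about distinct coordinates.

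Fix a batch $x_1,\dots,x_N$, an integer $D\ge1$ and a margin $\eta>0$. For a set $T$ of $D$ claims, put
$$A_T=\sum_{l=1}^N\operatorname{sign}\Big(\sum_{\kappa\in T}v_\kappa(x_l)\Big),\qquad \lambda=\frac N4\min(1,\eta\sqrt D).$$
The penalty of a certificate $\Gamma$ is
$$\operatorname{pen}_D(\Gamma)=\min_{\Gamma=\Gamma_1\sqcup\Gamma_2}\ \max\{A_T:\ |T|=D,\ T\subseteq\Gamma_1\text{ or }T\subseteq\Gamma_2\},$$
clipped to $[0,\lambda]$, with an empty maximum equal to $0$.

Each answer $z$ in a finite set $\mathcal Z$ has a finite family of certificates. Its penalty is the least of theirs, or $\lambda$ if it has none. The mechanism releases $z$ with probability proportional to $e^{-\epsilon\operatorname{pen}_D(z)/4}$. One record changes each penalty by at most $2$, so this is $\epsilon$-private. Adding independent offsets or synthetic columns beforehand preserves privacy.

The penalty is *monotone*. Raising column $j$ cannot increase it if $\Gamma$ claims $y_j\ge\theta$, cannot decrease it if $\Gamma$ claims $y_j\le\theta$, and has no effect otherwise.

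**Algorithm 1: Private sparse mean estimation.**

*Input:* a resolution $\gamma=2^{-r_0}$. Set $\hat\mu=0$. For $r=r_0,\dots,1$, with $\gamma_r=2^{r-1}\gamma$:

1. If $\|\hat\mu\|_0>2s$, stop.
2. Screen $\mu$ and $-\mu$ at level $\gamma_r$, using Proposition 1 below. Let $A$ be the union of the two lists and the support of $\hat\mu$.
3. For $j\in A$, test $\mu_j\ge\hat\mu_j+\gamma_r$ against $\mu_j\le\hat\mu_j$, and test $\mu_j\le\hat\mu_j-\gamma_r$ against $\mu_j\ge\hat\mu_j$. Add $\gamma_r$ to $\hat\mu_j$ if the first test says yes. Subtract $\gamma_r$ if the second does.

*Output:* $\hat\mu$.

### 4.2 Theoretical Results

Let a batch have law $N(y,I)^{\otimes N}$. A certificate is *valid* if all its violations at $y$ are at most $-\eta$. It is *refuted* if more than $4(D-1)$ of them are at least $\eta$. An answer is valid if one of its certificates is valid, and refuted if all are refuted.

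**Lemma 1 (certificates).** *Let $\eta'\ge\eta$. Suppose at most $W$ claims occur, and at most $W'$ of them have $\eta\le|v_\kappa(y)|<\eta'$. Assume*
$$N\min(1,\bar\eta^2D)\ge C_0\big(D\log(e+\bar W/D)+\log(1/\beta)\big)$$
*for $(\bar W,\bar\eta)=(W,\eta')$ and $(W',\eta)$. With probability at least $1-\beta$, all valid certificates have penalty $0$ and all refuted ones have penalty $\lambda$. Consequently:*

*(a) If some answer is valid, a refuted answer is released with probability at most $\beta+|\mathcal Z|e^{-\epsilon\lambda/4}$.*

*(b) Suppose there are two answers, one valid and one refuted, and $\beta\le1/4$. For $\delta\le1/2$, the majority over $C(1+(\epsilon\lambda)^{-2})\log(1/\delta)$ batches is the valid answer with probability at least $1-\delta$.*

We take $\eta'=\eta$ unless stated otherwise. The next lemma supplies the tests in Algorithm 1.

**Lemma 2 (comparisons).** *Let $0<\gamma\le1$, and fix $a$ coordinates with thresholds $\theta_j$. There is a procedure of cost at most $C\mathcal N(a,\gamma)$, where*
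$$\mathcal N(a,\gamma)=\frac{a}{n\epsilon^2\gamma^2}+\frac{\sqrt a}{\epsilon\gamma}+\frac1{\gamma^2}+\frac a\epsilon,$$
*that tests $\mu_j\ge\theta_j+\gamma$ against $\mu_j\le\theta_j$ for all these coordinates. For every $\mu\in\mathbb R^d$, each test errs with probability at most $2^{-10}$.*

Voting shortens the list of candidates, even when no machine can see the support.

**Lemma 3 (voting).** *Suppose $\mu$ is $s$-sparse, $\ell u\ge1$, $\ell\le2\min(B,mB/s)$, $\epsilon\le1/C_0$ and $n\gamma^2\ge C_0\Psi$. At cost $Cmn$ one can list at most $CmB/\ell$ coordinates so that each $j$ with $\mu_j\ge\gamma$ is listed with probability at least $0.9$.*

When machines can see the support, they transmit it jointly through codes of increasing distance.

**Lemma 4 (coding).** *Suppose $\mu\in\mathbb R^d$ has at most $k$ positive coordinates, where $1\le k\le d$. Let $L_k=\log(ed/k)$, $0<\gamma\le1$ and $t=n\epsilon\gamma$. Assume*
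$$n\gamma^2\ge C_0L_k,\quad mt^2\ge C_0(k+L_k),\quad mt\ge C_0\sqrt k\,L_k,\quad m\psi(n\epsilon)\ge C_0kL_k.$$
*At cost $Cmn$ one can list at most $101k$ coordinates so that, with probability at least $1/2$, at most $k/2$ coordinates with $\mu_j\ge\gamma$ are omitted.*

Together these give one screening guarantee for all regimes.

**Proposition 1 (screening).** *Let $K\ge1$ be an integer and $0<\gamma\le1$. Suppose $\mu$ is $s$-sparse, $\epsilon\le1/C_0$, $s\gamma^2\ge C_0K^4\mathcal R$ and $m\psi(n\epsilon)\ge C_0sL$. At cost $CK^2mn$ one can list at most $CKs$ coordinates, omitting in expectation at most $2s2^{-K}$ coordinates with $\mu_j\ge\gamma$.*

## 5 Discussions and Future Work

Theorems 1 and 2 determine the risk up to constants for pure privacy with $\epsilon\le1$. They leave open the polylogarithmic window between (3.2) and the necessary condition in Theorem 1. Our protocol uses the value of $s$ and many rounds, and we do not claim that it runs in polynomial time. The corresponding rates for efficient protocols, for one round, and for approximate privacy are natural next questions.

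## A Proof of Main Results

### A.1 Proof of Theorem 1

We first derive information bounds from privacy. Standard arguments then give three of the four terms. The search term needs the following lemma, proved in Section B.5.

**Lemma 5.** *Consider any protocol with independent real inputs $Y_1,\dots,Y_m$, which are $N(0,1)$ under $P_0$ and $N(\tau,1)$ under $P_1$, where $\tau>0$. Put*
$$I_v=\sum_iI_{P_v}(Y_i;Z),\qquad \chi=\sum_i\mathbb E_0\,\chi^2\big(P_0(Y_i\in\cdot\mid Z)\,\big\|\,N(0,1)\big).$$
*For $T\ge1$, the total variation distance between the transcript laws satisfies*
$$\mathrm{TV}^2\le C\tau^2e^{2\tau T+3\tau^2}I_0+C\min\big\{me^{-T^2/2},\ I_1/T^2,\ \tau^2e^{\tau^2-T^2/2}\chi\big\}.$$

**Step 1: consequences of privacy.** Fix a transcript $z$ of positive density and let $G_i(z,\mu)=\mathbb E_\mu g_i(z,X_i)$. If machine $i$ samples with mean $\mu^{(i)}$, the transcript has density $\prod_iG_i(z,\mu^{(i)})$. The datasets remain independent given $Z$.

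One record changes $\log g_i$ by at most $\epsilon$. Changing the law of one record by $v$ in total variation therefore multiplies $\mathbb Eg_i$ by at most $1+(e^\epsilon-1)v\le e^{2\epsilon v}$. Changing the records one at a time gives
$$|\log G_i(z,\mu)-\log G_i(z,\mu')|\le n\epsilon\min(2,\|\mu-\mu'\|_2)=:x.\tag{A.1}$$
Call the difference of logarithms $r_i$. Changing only machine $i$'s mean shows that $\mathbb E_\mu e^{-r_i}=1$. For $x\le1$ we get $\mathbb E_\mu r_i=\mathbb E_\mu(e^{-r_i}-1+r_i)\le x^2$. Hence the transcript laws satisfy
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le4m\,\psi\big(n\epsilon\min(1,\|\mu-\mu'\|_2)\big).\tag{A.2}$$

The posterior of $X_i$ has density $h=g_i/G_i$ relative to its prior. The bounded differences inequality and Jensen's inequality give $\mathbb Eh^2\le e^{B/2}$. So its KL divergence from the prior is at most $B/2$, and its $\chi^2$ divergence is at most $e^{B/2}-1$.

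Let $Y_{ij}$ be $\sqrt n$ times the mean of column $j$ on machine $i$. These variables are independent. Relative to a product measure, the marginal KL or $\chi^2$ divergences sum to at most the joint one. Thus, for every $\mu$ and $i$,
$$\sum_jI_\mu(Y_{ij};Z)\le\frac B2,\qquad\sum_j\mathbb E_\mu\chi^2(P_{Y_{ij}\mid Z}\|P_{Y_{ij}})\le\frac B2e^{B/2}.\tag{A.3}$$

**Step 2: the first, third and fourth terms.** Take $s$ disjoint blocks of $b=\lfloor d/s\rfloor$ coordinates. Put one entry $\pm\gamma$ in each block, where $\gamma\le1$. The Gilbert–Varshamov bound gives at least $\max(2,e^{csL})$ such vectors, with pairwise distances between $c\gamma\sqrt s$ and $2\gamma\sqrt s$.

By the Fano and two-point inequalities, $\mathcal R^*\gtrsim s\gamma^2$ if all pairwise KL divergences are at most $c'sL$. Each is at most $2mns\gamma^2$, and by (A.2) at most $Cm\psi(n\epsilon\gamma\sqrt s)$. Choosing $\gamma$ accordingly gives
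$$\mathcal R^*\gtrsim\min\Big\{s,\ \frac{sL}{mn}+\frac{sL}{mn^2\epsilon^2}+\frac{s^2L^2}{m^2n^2\epsilon^2}\Big\}.$$

All the divergences are also at most $4m\psi(n\epsilon)$. Apply Fano's inequality to this packing with amplitude $1$. Apply it also to a $C\gamma\sqrt s$-packing of $[-1,1]^s$, whose logarithmic size can be taken at least $s\log(c/\gamma)$. This proves the second assertion of the theorem.

Now restrict $\mu$ to $[-1,1]^s$. The vector $\nabla\log G_i$ is the conditional expectation, given $Z$, of machine $i$'s score. By conditional independence these vectors are orthogonal in $L^2$. By (A.1) their norms are at most $n\epsilon$. The Fisher information therefore has trace at most $mn^2\epsilon^2$. The van Trees inequality with the product cosine prior gives
$$\mathcal R^*\ge\frac{s^2}{mn^2\epsilon^2+\pi^2s}.$$

**Step 3: the search term.** Let $\gamma=\min(1,c_1\sqrt{\Psi/n})$, $\tau=\gamma\sqrt n$ and $T^2=C_1\ell$, with $C_1\ge2$. Under the prior, the blocks are independent. Each is zero with probability $1/2$, and otherwise has one entry $\gamma$ at a uniform position.

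Draw $j$ uniformly from the $sb\ge d/2$ coordinates, and draw the other blocks from the prior. Let $P_0$ make $j$'s block zero, and let $P_1$ make it $\gamma e_j$. Given $Y_{ij}$, machine $i$'s data has the same law under both. So Lemma 5 applies with inputs $Y_{1j},\dots,Y_{mj}$.

Sum (A.3) over machines and average over the prior. Keeping only coordinates in zero blocks gives the first two bounds below. Keeping only nonzero coordinates gives the third:
$$\mathbb EI_0\le\frac2u,\qquad\mathbb E\chi\le\frac2u\,e^{B/2},\qquad\mathbb EI_1\le\frac{mB}s.$$

Write $x=\sqrt{\ell u}$. Then $\log(1+x)\le2\ell$ and $\tau\le c_1\log(1+x)/\sqrt\ell$. For $c_1$ small in terms of $C_1$, it follows that $2\tau T+3\tau^2\le\log(1+x)$. Using $\log(1+x)\le x/\sqrt{1+x}$, we obtain
$$\frac{\tau^2e^{2\tau T+3\tau^2}}u\le c_1^2\,\frac{(1+x)\log^2(1+x)}{x^2}\le c_1^2.$$

The expectation of the minimum in Lemma 5 is at most $e^{-C_1/2}$ if $\ell_0=\log m$. It is at most $1/C_1$ if $\ell_0=mB/s$, and at most $2c_1^2$ if $\ell_0=B$. Taking $C_1$ large and then $c_1$ small gives $\mathbb E\,\mathrm{TV}\le1/2$.

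Each block thus has, on average, Bayes risk at least $\frac{\gamma^2}4(1-\mathbb E\,\mathrm{TV})$. Hence $\mathcal R^*\ge s\gamma^2/8$. ∎

### A.2 Proof of Theorem 2

We first record how the rate scales. Suppose $m'\le m$, $n'\le n$, $\epsilon'\le\epsilon$ and $m'n'\epsilon'^2\ge\rho mn\epsilon^2$. Then $u\le u'\le u/\rho$ and $\ell'\ge\rho\ell$; for the $\log m$ term use $1+\log(1/\rho)\le1/\rho$. Since $\Psi$ decreases in $\ell$ and increases in $u$, we have $\Psi'\le\Psi/\rho$. Therefore
$$\mathcal R'\le\mathcal R/\rho^2.\tag{A.4}$$

Choose an integer $r_0$ such that $\gamma=2^{-r_0}$ satisfies $C_1\mathcal R\le s\gamma^2<4C_1\mathcal R$. If $r_0\le0$, the zero estimator suffices. Otherwise $r_0\lesssim\log(e+s/\mathcal R)$, and we run Algorithm 1.

**Cost.** At stage $r$, let $\rho_r=c_1r^{-4}$. Screen with $K=3r$, with privacy level a small constant multiple of $\epsilon$, and with parameters
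$$(m',n')=\begin{cases}(\lfloor\rho_rm\rfloor,\ n)&\text{if }\rho_rm\ge1,\\(1,\ \lfloor\rho_rmn\rfloor)&\text{otherwise.}\end{cases}$$
Condition (3.2) ensures $n'\ge1$ and gives the last hypothesis of Proposition 1. Its accuracy hypothesis follows from (A.4) for large $C_1$, because $\gamma_r^2$ grows exponentially in $r$. Screening costs $\sum_rCr^2\rho_rmn\le mn/4$ for small $c_1$.

At stage $r$ we have $|A|\le Crs$. Repeat Lemma 2 $Cr$ times and take majorities, so that each test errs with probability at most $16^{-r}$. These tests cost
$$\sum_rCr\,\mathcal N(Crs,\gamma_r)\lesssim\frac{s}{n\epsilon^2\gamma^2}+\frac{\sqrt s}{\epsilon\gamma}+\frac1{\gamma^2}+\frac{r_0^3s}\epsilon.$$
This is at most $mn/4$ when $C_1$ and the constant in (3.2) are large.

**Risk.** Coordinate $j$ suffers a *mistake* at stage $r$ if one of its tests errs, or if $|\mu_j|\ge\gamma_r$ and screening omits it. The expected number of mistakes at stage $r$ is at most $Cs8^{-r}$.

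By induction, a coordinate without mistakes has error at most $2\gamma_r$ before stage $r$ and at most $\gamma_r$ after it. If its mean is zero, its estimate stays zero. A coordinate whose first mistake occurs at stage $r$ has final error at most $2\gamma_r+\sum_{r'\le r}\gamma_{r'}\le4\gamma_r$.

Stopping at stage $r$ requires more than $s$ earlier mistakes, which has probability at most $C8^{-r}$. In that event the coordinates without mistakes contribute at most $4s\gamma_r^2$. Altogether,
$$\mathbb E\|\hat\mu-\mu\|_2^2\le s\gamma^2+Cs\sum_r8^{-r}\gamma_r^2\lesssim s\gamma^2\lesssim\mathcal R.\qquad∎$$

### A.3 Proof of Proposition 1

Put $t=n\epsilon\gamma$. The hypotheses give
$$mn\gamma^2\ge L,\quad n\gamma^2\ge C_0K^4\Psi,\quad mt^2\ge C_0K^4(s+L),\quad mt\ge\sqrt{C_0s}\,K^2L.\tag{A.5}$$
We first show how to shorten a preliminary list, and then treat four cases.

**Elimination.** Suppose we have a list of at most $a\le d$ coordinates, where
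$$a\lesssim\min(mB,mt^2),\qquad sL\lesssim mt^2.\tag{A.6}$$
In rounds $q=1,\dots,\lceil\log_2(d/s)\rceil$, apply Lemma 2 with thresholds zero to the remaining coordinates. Drop those with fewer than $q/2$ positive answers so far. If more than $s+a2^{-q}$ remain, return the empty list.

A coordinate receives at least $q/2$ wrong answers in $q$ rounds with probability at most $2^q2^{-5q}=16^{-q}$. By Markov's inequality, we abort with probability at most $\sum_q8^{-q}=1/7$. A coordinate with $\mu_j\ge\gamma$ is dropped with probability at most $1/15$. At most $2s$ coordinates remain. By (A.5), (A.6) and $mn\epsilon\ge sL$, the cost is
$$\lesssim\mathcal N(a,\gamma)+L\,\mathcal N(s,\gamma)\lesssim mn.$$

In Cases 1–3 we obtain, at cost $Cmn$, a list satisfying (A.6) that contains each $j$ with $\mu_j\ge\gamma$ with probability at least $0.9$. After elimination this probability exceeds $1/2$. The union of $K$ independent runs then proves the proposition.

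**Case 1: $\ell u\le8$.** Here $\Psi\asymp u\lesssim1$, so $sL\le d=umB\lesssim\min(mB,mt^2)$. List all coordinates.

**Case 2: $\ell u>8$ and $\log(e+u)\le\min(B,mB/s)$.** Use Lemma 3. With $x=mB/\ell\in[s/2,d]$,
$$mt^2\ge x\log^2(1+\sqrt{d/x})\gtrsim x\log(ed/x)\gtrsim x+sL,$$
which gives (A.6).

Outside these cases, $\ell\le2\log(e+u)$. Hence $u>2$ and $\Psi\asymp\log u$.

**Case 3: $u^3<d/s$.** Now $mB/s>u^2>\log(e+u)$, so we must have $B<\log(e+u)$. Split the coordinates into at most $2d/u^2$ blocks of size at most $\lceil u^2\rceil$.

Test each block by Lemma 1(b), with $N=n$, $D=1$ and $\eta=\gamma/2$. A certificate for "yes" claims that one coordinate is at least $\gamma/2$. The certificate for "no" claims that all are at most $\gamma/2$. The lemma applies because $n\gamma^2\gtrsim C_0\log u$. Since $t^2\ge B$, error probability $1/(100u)$ requires at most
$$C\frac d{u^2}\Big(1+\frac1B\Big)\log u\lesssim\frac{m\log^2u}u\lesssim m$$
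machines in total.

With probability at least $0.99$, the accepted zero blocks contain at most $d/u$ coordinates. The nonzero blocks contain at most $2su^2\le2d/u$. Return the union of the accepted blocks if its size is at most $3d/u=3mB$, and otherwise return nothing. Condition (A.6) holds because $mt^2\ge mB\ge s(d/s)^{2/3}\gtrsim sL$.

**Case 4: $u^3\ge d/s$.** Now $\Psi\gtrsim L$. For $i=0,\dots,K-1$, let $k_i=\lfloor s2^{-i}\rfloor$, and stop if $k_i=0$. Subtract $i\gamma/K$ from all unlisted columns, and replace the listed columns by standard Gaussian noise. Run Lemma 4 $2K$ times with sparsity $k_i$ and level $\gamma/K$, and list all its outputs. Its numerical hypotheses follow from (A.5), $L_{k_i}\le2KL$ and $k_iL_{k_i}\le sL$.

Suppose at most $k_i$ unlisted coordinates exceed $i\gamma/K$, as is true for $i=0$. With probability at least $1-4^{-K}$, at most $k_{i+1}$ coordinates with $\mu_j\ge(i+1)\gamma/K$ remain unlisted after this step. The expected final number of omissions is therefore at most $s2^{-K}+sK4^{-K}\le2s2^{-K}$. The list has size at most $CKs$, and the cost is at most $CK^2mn$. ∎

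## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Call a claim *wide* if $|v_\kappa(y)|\ge\eta'$, and *narrow* if $\eta\le|v_\kappa(y)|<\eta'$. Let $T$ consist of $D$ claims of one kind, on distinct coordinates, whose violations have the same sign. Put $\bar\eta=\eta'$ for wide claims and $\bar\eta=\eta$ for narrow ones.

The sum $\sum_{\kappa\in T}v_\kappa(x_l)$ is normal, with variance $D$ and absolute mean at least $D\bar\eta$. Its sign has absolute mean at least $\frac12\min(1,\bar\eta\sqrt D)$. By Hoeffding's inequality, $A_T$ has the correct sign and $|A_T|\ge\lambda$, except with probability $\exp(-N\min(1,\bar\eta^2D)/32)$. By a union bound, this holds for all such $T$ with probability at least $1-\beta$.

On this event, splitting a valid certificate by kind gives penalty $0$. In any split of a refuted certificate, some $D$ claims with violation at least $\eta$ share both their part and their kind. Its penalty is therefore $\lambda$.

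Part (a) follows by comparing weights. For (b), the two penalties always differ by at most $\lambda$. The valid answer thus has probability at least $\frac12+\frac{1-2\beta}2\tanh(\epsilon\lambda/8)$, and Hoeffding's inequality applies. ∎

### B.2 Proof of Lemma 2

Translate so that all thresholds are zero. For a large constant $C_1$, put
$$\sigma=\max(\gamma,\sqrt{C_1/n}),\qquad k=\min\{a,\ \lfloor(n\epsilon\sigma/C_1)^2\rfloor,\ \lfloor n\epsilon/C_1\rfloor\}.$$

If $k=0$, then $n\epsilon\gamma\le C_1$ and $B\le C_1$. A machine releases the average sign of one column, with Laplace noise of scale $2/(n\epsilon)$. The mean is at least $\gamma/2$ under the first hypothesis and at most $0$ under the second. The variance is at most $C/(n\epsilon)^2$. So $C/(n\epsilon\gamma)^2$ machines per coordinate suffice.

If $k\ge1$, handle $k$ coordinates at a time, padding the last set with noise columns. Use batches of size
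$$N=\big\lceil C_1\max\{\sigma^{-2},\ \sqrt k/(\epsilon\sigma),\ k/\epsilon\}\big\rceil\le n.$$
Add an independent uniform offset in $[-2\sigma,2\sigma]$ to each of the $k$ columns. Append $100k$ synthetic columns with mean $\sigma$. The answers are $z\in\{\pm1\}^{101k}$, and the certificate of $z$ claims $z_jy_j\ge-\sigma/2$ for every $j$. Take $D=k$ and $\eta=\sigma/2$.

For any offsets, the sign vector of $y$ is valid. An answer with more than $4k$ minus signs on synthetic columns is refuted. By Lemma 1(a), a refuted answer has probability at most $0.01$. By symmetry, each synthetic column receives $-1$ with probability at most $0.05$.

Let $f(v)=\mathbb E[z_j\mid y_j=v]$. This function is odd by symmetry and nondecreasing by monotonicity of the penalty. At $v=\sigma$, column $j$ is exchangeable with the synthetic columns, so $f(\sigma)\ge0.9$. Thus $\mathbb Ez_j\le0$ when $\mu_j\le0$, while for $\mu_j\ge\gamma$,
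$$\mathbb Ez_j\ge\frac1{4\sigma}\int_{2\sigma-\gamma}^{2\sigma+\gamma}f(v)\,dv\ge\frac{0.45\,\gamma}\sigma.$$
Averaging $C\sigma^2/\gamma^2$ independent repetitions gives the required test.

The cost is at most $C(a/k)N\sigma^2/\gamma^2$. If $\sigma>\gamma$, use $N\sigma^2\le C_1$ and $k\gtrsim\min(a,B)$. If $\sigma=\gamma$ and $k=a$, use the formula for $N$. Otherwise use $N\le n$ and $k\gtrsim\min\{(n\epsilon\gamma)^2,n\epsilon\}$. Each case gives $C\mathcal N(a,\gamma)$. ∎

### B.3 Proof of Lemma 3

Set
$$k=\lceil B/\ell\rceil,\quad p=\frac1{2\ell u},\quad\nu=\log\frac1p,\quad h=1+\lfloor\ell_0/\nu\rfloor,\quad w=\lceil200kp^{-h}\rceil.$$
The hypotheses give $k\ell\asymp B\ge1/2$, $mk\ge s/2$ and $mk/p\asymp d$. Since $\log(e+u)\lesssim\nu\lesssim\ell$, we have $h\nu\asymp\ell$. Since $p^{-h}\le m/p$, we have $w\lesssim d$. Finally, $n\gamma^2\gtrsim C_0\nu^2/\ell$.

**The procedure.** A total of $M=Cm$ machines act in turn. Each takes the columns not yet listed and adds synthetic zero-mean columns until there are $d'=\max(2d,w)$ columns. It selects $w$ of them uniformly. It adds independent offsets $\xi_j$, where $\mathbb P(\xi_j=i\gamma)=(1-p)p^i$ for $i\ge0$.

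Its answer $z$ is a set of $40k$ selected columns. The certificate claims $y_j\ge h\gamma/2$ for each $j\in z$. Take $D=k$ and $\eta=h\gamma/2$. The real members of $z$ join the list, whose final size is at most $40kM\lesssim mB/\ell$.

**One vote.** Condition on the past. The number of selected zero-mean columns with $\xi_j\ge h\gamma$ has mean at least $100k$ and variance at most its mean. So a valid answer exists with probability at least $0.97$.

Both $k\log(e+w/k)$ and $\log|\mathcal Z|$ are $O(B)$. Also $n\min(1,\eta^2k)\gtrsim C_0B$, which gives $\epsilon\lambda\gtrsim\sqrt{C_0}\,B$. By Lemma 1(a), with overall probability at least $0.9$, at most $4k$ members of $z$ have $y_j\le0$. Their expected fraction in $z$ is therefore at most $0.2$.

Fix an unlisted $j$ with $\mu_j\ge\gamma$. Let $\pi=\mathbb P(j\in z)$, and let $f$ be the expected fraction of $z$ whose mean before offsets is nonzero. A superscript $0$ indicates that $\mu_j$ has been replaced by $0$.

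Monotonicity lets us lower $\mu_j$ to $\gamma$. A shift by $\gamma$ multiplies the probability of each positive offset value by $1/p$. Using also the exchangeability of zero-mean columns,
$$\pi\ge\frac1p\,\mathbb P^0(j\in z,\ \xi_j>0)\ge\frac{40k}{pd'}(0.8-f^0).$$

We claim that $f^0\le f+\pi$. Lowering column $j$ leaves unchanged the weights of answers omitting $j$, and can only lower the other weights. So each answer omitting $j$ gains probability, with total gain $\pi-\pi^0$. Answers containing $j$ contribute at most $\pi^0$ to $f^0$. This proves the claim, and it follows that $\pi\ge(c/m)(0.8-f)$.

**All votes.** Each nonzero coordinate is listed at most once, so $\sum_i\mathbb Ef_i\le s/(40k)\le m$. Summing the probabilities that $j$ is first listed at step $i$ gives
$$1\ge\frac cm\big(0.8M\,\mathbb P(j\text{ is never listed})-m\big).$$
For $M=Cm$ with $C$ large, this probability is at most $0.1$. ∎

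### B.4 Proof of Lemma 4

The proof has four steps. We split the problem into parts, discard blocks without a clear maximum, and transmit the remaining maxima by doubling the distance of a code. The last step starts this doubling when $t$ is small.

Write $L=L_k$. Every batch has size $n$. Fix a small absolute constant $\delta$. Implicit constants may depend on $\delta$ but not on $C_0$.

**Step 1: splitting.** Replace $\gamma$ by $\min(\gamma,\sqrt{m/k})$. If this changes $\gamma$, the first three hypotheses still hold because $mn\epsilon\ge C_0kL$. Put
$$J=\max\{\lceil k\gamma^2\rceil,\ \lfloor\min(k/L,\,m/L^2)\rfloor\}\le\min(k,m),$$
and let $\bar k=k/J$, $\bar m=m/J$ and $a=\lceil100\bar k\rceil$. Then
$$a\gamma^2\lesssim1,\quad\min(a,\bar m)\lesssim L^2,\quad\bar mt^2\gtrsim a+L,\quad\bar mt\gtrsim\sqrt{C_0a}\,L.\tag{B.1}$$
The first two bounds follow from the definition of $J$, and $\bar mt^2\ge C_0\bar k$ always holds. The rest is immediate if $J=1$. If $J=\lceil k\gamma^2\rceil\ge2$, use $\bar k\gamma^2\ge1/2$ and $\bar m\psi(n\epsilon)\ge C_0\bar kL$. Otherwise use $\bar k\ge L$ and $\bar m\ge L^2$.

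Pad with zero-mean columns, and partition the coordinates uniformly into $J$ parts. Each part has $a$ blocks of size $b=\lceil d/(Ja)\rceil\le e^L$. A positive coordinate shares its block with another with probability at most $0.01$. Its part has more than $a$ positive coordinates with probability at most $0.01$.

Call a block *$\theta$-clean* if one coordinate is at least $\gamma-\theta$ and all others are at most $\theta$. We will spend $C\bar m$ machines on each part and list at most $a$ of its coordinates. If the part has at most $a$ positive coordinates, we will miss the maxima of at most $30\delta a$ of its $0$-clean blocks in expectation. The expected total number of omissions is then at most $k/50+30\delta Ja\le k/4$. Markov's inequality gives the lemma.

Fix such a part. Put $D_0=\lfloor\delta a/\bar m^2\rfloor$ and $D_1=\max(1,D_0)$, so that
$$a/D_1\lesssim\min(a,\bar m^2)\lesssim L^4.\tag{B.2}$$
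Every use of Lemma 1 below will have
$$a(2L)^{-C}\le D\le a,\quad W\le4ab,\quad W'\le4a,\quad\eta'\ge\gamma/8,\quad c\gamma/\log^2(2L)\le\eta\le\gamma.$$
Since $n\gamma^2\ge C_0L$ and $a\gamma^2\lesssim1$, its hypotheses then hold with $\beta=(2L)^{-C'}$ for any prescribed constant $C'$. Also $\epsilon\lambda\asymp n\epsilon\eta\sqrt D$.

**Step 2: discarding ambiguous blocks.** Put $\theta_0=\gamma/8$ and, for $q\ge1$,
$$\eta_q=\frac\gamma{64q^2},\quad\theta_q=\theta_{q-1}+4\eta_q\le\frac\gamma4,\quad k_q=\delta a2^{-q},\quad g_q=\Big\lceil\frac{2^{q-1}}{q^2}\Big\rceil,\quad\delta_q=\frac{\delta^2}{4q^4}.$$
Let $Q\ge1$ be least with $k_Q<D_0+1$. Then $2^{Q-1}\le a/D_1$.

In round $q\le Q$, split the blocks at random into $a_q=\lceil a/g_q\rceil\le4q^22^{-q}a$ groups of size at most $g_q$. Each group is accepted or rejected, and the blocks of rejected groups are discarded. Acceptance is *wrong* if some surviving block of the group is not $\theta_q$-clean. Rejection is *wrong* if all its surviving blocks are $\theta_{q-1}$-clean.

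We first arrange that at most $\delta_qa_q$ decisions are wrong in expectation. Let $\theta^-=\theta_{q-1}+\eta_q$ and $\theta^+=\theta_{q-1}+3\eta_q$.

- A certificate for acceptance claims, in every surviving block, that one coordinate is at least $\gamma-\theta^+$ and the others are at most $\theta^+$.
- A certificate for rejection picks one surviving block. It claims either that all its coordinates are at most $\gamma-\theta^-$, or that two specified ones are at least $\theta^-$.

Use margin $\eta_q$. Acceptance is valid if all surviving blocks of the group are $(\theta_{q-1}+2\eta_q)$-clean, and rejection is valid otherwise. Every certificate for a wrong decision has a claim with violation at least $\eta_q$. With $\eta'=\gamma/8$, narrow claims concern only positive coordinates, so $W'\le4a$.

Put $t_q=n\epsilon\eta_q$ and $D=\lfloor\min(\delta_qa_q/16,\ c\delta_q^2t_q^2)\rfloor$.

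If $D\ge1$, each machine decides up to $w=\lceil16D/\delta_q\rceil\le a_q$ groups jointly, using unions of their certificates. For small $c$ we have $\epsilon\lambda/4\ge2w$. By Lemma 1(a), it makes more than $4D$ wrong decisions with probability at most $\beta+e^{-w}\le\delta_q/2$. At most $2a_q/w$ machines act, which gives the required expectation.

If $D=0$, decide each group separately by Lemma 1(b), with parameter $1$ and error $\delta_q$. In this case $a_q<16/\delta_q$ or $t_q^2<1/(c\delta_q^2)$.

In both cases the round uses at most $Cq^C(1+2^{-q}a/t^2)$ machines. By (B.1) and (B.2), these numbers sum to $O(\bar m)$. Moreover,
$$\frac a{\max(1,D)}\le\min\{a,\ Cq^C(2^q+\bar m)\}\le(2L)^C,$$
as promised in Step 1.

We now show inductively that at most $k_q$ survivors of round $q$ fail to be $\theta_q$-clean. Call a block *spoiled* if its group contains another survivor that is not $\theta_{q-1}$-clean. No block is spoiled in round $1$. In later rounds, given the inductive bound, each is spoiled with probability at most $(g_q-1)k_{q-1}/(a-1)\le2\delta/q^2$.

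Unspoiled survivors that are not $\theta_q$-clean lie in distinct wrongly accepted groups. The expected number of survivors that are not $\theta_q$-clean is therefore at most
$$2\delta k_{q-1}/q^2+\delta_qa_q\le5\delta k_q/q^2.$$
By Markov's inequality, the induction ever fails with probability at most $9\delta$.

A $0$-clean block is discarded only if it is spoiled or its group is wrongly rejected. Until the induction fails, the expected number so discarded is at most $\sum_q3\delta a/q^2\le5\delta a$. From now on, assume that at most $D_0$ survivors are not $\gamma/4$-clean.

**Step 3: doubling the distance.** A *word* selects one coordinate from each surviving block. Let $\omega^*$ select the maxima. The claims of a word are $\mu_j\ge\gamma/2$ for its selected coordinates, with margin $\eta=\gamma/4$. In a $\gamma/4$-clean block, the claim of $\omega^*$ has violation at most $-\eta$, and every other claim has violation at least $\eta$.

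For $D\ge D_1$, a Hamming ball of radius $D$ contains at most $(e+eab/D)^D\le e^{CDL}$ words. Greedy colouring gives a map $\chi_D$, with at most $e^{CDL}$ values, that separates distinct words at distance less than $D$.

Let $\mathcal I(D)$ be the following statement: the server knows a set $\mathcal C$ of words with pairwise distances at least $D$, containing a word $\omega^\dagger$ within distance $6D_0$ of $\omega^*$.

Suppose $\mathcal I(D)$ holds with $28D_0\le D\le a$ and $t\sqrt D\ge C_1$. Give each word the certificates obtained by deleting at most $7D_0$ of its claims, and use parameter $\lceil D/8\rceil$. The word $\omega^\dagger$ has a valid certificate. Every certificate of another word in $\mathcal C$ has at least $D-14D_0\ge D/2$ claims violated by $\eta$, so it is refuted.

Let $w=\lceil ct\sqrt D\rceil\ge4$. By the Gilbert–Varshamov bound, we can encode the values of $\chi_{2D}$ over an alphabet of size $2^w$, with length $M=\lceil CDL/w\rceil$ and distance at least $M/2$. Machine $i\le M$ releases the $i$th symbol. A symbol inherits the certificates of all words in $\mathcal C$ that produce it.

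By Lemma 1(a), each release differs from the symbol of $\omega^\dagger$ with probability at most $\beta+2^{-w}$. By Markov's inequality, decoding recovers $\chi_{2D}(\omega^\dagger)$ except with probability $4(\beta+2^{-w})$. Restricting $\mathcal C$ to this colour gives $\mathcal I(2D)$.

Continue until $D>a$, when $\mathcal C=\{\omega^\dagger\}$, and list this word. The failure probabilities sum to at most $\delta$ for large $C_1$. The number of machines is
$$\sum_D\big(1+C\sqrt D\,L/t\big)\lesssim\log(2a/D_1)+\sqrt a\,L/t\lesssim\bar m.$$

It remains to start the doubling. If $D_0\ge1$, then (B.1) gives $t\gtrsim\sqrt{C_0D_0}\,L$. One machine releases a value of $\chi_{28D_0}$, using parameter $D_0$. The certificates of a colour are the claims of its words, with at most $D_0$ deletions. The colour of $\omega^*$ is valid. Any unrefuted colour contains a word within $4D_0+D_0+D_0$ of $\omega^*$. Since $\epsilon\lambda\gtrsim\sqrt{C_0}\,D_0L$, Lemma 1(a) gives $\mathcal I(28D_0)$ except with probability $\delta$.

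If $D_0=0$ and $t\ge C_1$, start from the trivial statement $\mathcal I(1)$.

**Step 4: the start when $D_0=0$ and $t<C_1$.** Let $P$ be least with $2^P>\min(a,C_1^2/t^2)$. It suffices to establish $\mathcal I(2^P)$. Running $P$ doublings in succession would lose a factor $P$, so we run them simultaneously on different digits.

Label the coordinates of each block by $P$ digits in base $\lceil b^{1/P}\rceil$. A word $\omega$ then splits into layers $\omega^{(1)},\dots,\omega^{(P)}$. Let $\chi'_q$ be a colouring that separates distinct layers at distance less than $2^q$. It needs at most $\exp\{2^q(L/P+\log4a)\}$ colours, and we take $\chi'_0$ constant.

In phase $i=1,\dots,2P-1$, the server learns $\chi'_{q+1}(\omega^{*(i-q)})$ for all $0\le q<P$ with $1\le i-q\le P$. After the last phase it knows $\chi'_P$ of every layer, which gives $\mathcal I(2^P)$.

Consider phase $i$, and let $\mathcal C$ be the set of words consistent with the earlier phases. For each machine, draw independent public random signs $h_q(z)$, one for every relevant $q$ and colour $z$. Define
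$$F(\omega)=\sum_q2^{q/2}\,h_q\big(\chi'_{q+1}(\omega^{(i-q)})\big).$$
For $\omega\in\mathcal C$, layer $i-q$ has the same $\chi'_q$ colour as that of $\omega^*$. So the $q$th terms for $\omega$ and $\omega^*$ can differ only if $\operatorname{dist}(\omega,\omega^*)\ge2^q$. Summing a geometric series gives
$$|F(\omega)-F(\omega^*)|\le7\sqrt{\operatorname{dist}(\omega,\omega^*)}.$$
Also $|F|\le U:=3\cdot2^{P/2}\lesssim\min(\sqrt a,1/t)$.

The machine computes
$$\tilde F=\min_{\omega\in\mathcal C}\Big\{F(\omega)+\frac C{n\gamma}\max_{1\le D\le a}\operatorname{pen}_D(\omega)\Big\},$$
where each word carries all its claims. It clips $\tilde F$ to $[-U,U]$ and adds Laplace noise of scale $2C/t$. This is $\epsilon$-private.

The word $\omega^*$ is valid, and a word at distance $x\ge1$ from it is refuted for $D=\lceil x/4\rceil$. By Lemma 1, for large $C$ we have $\tilde F=F(\omega^*)$ except with probability $a\beta$.

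Multiply the release by $h_q(z)$. The mean of this product is within $2Ua\beta\le1/8$ of $2^{q/2}$ if $z$ is the true colour, and within $1/8$ of $0$ otherwise. Its subexponential norm is $O(1/t)$. Since $t2^{q/2}\lesssim1$, Bernstein's inequality shows that an average over $M$ machines deviates from its mean by $2^{q/2}/4$ with probability at most $2\exp(-cMt^22^q)$.

Take $M=\lceil C(L/P+\log4a)/t^2\rceil$, and choose the colour with the largest average. By a union bound, all phases succeed except with probability $\delta$. The number of machines is at most
$$2PM\lesssim(L+\log^24a)/t^2\lesssim\bar m.$$

In total, Steps 2–4 fail with probability at most $11\delta$. Apart from these failures, Step 2 discards at most $5\delta a$ of the $0$-clean blocks in expectation, and $\omega^\dagger$ misses at most $6D_0\le6\delta a$ maxima. This gives the bound $30\delta a$ required in Step 1. ∎

### B.5 Proof of Lemma 5

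Let $P_{(i)}$ be the law under which only $Y_i$ has mean $\tau$. For a prefix of the transcript, let $\Lambda_i=dP_{(i)}/dP_0$. The product form of the density gives $dP_1/dP_0=\prod_i\Lambda_i$.

We use two known inequalities. First, for the transcript laws of any protocol on independent inputs,
$$H^2(P_0,P_1)\le C\sum_iH^2(P_0,P_{(i)}).\tag{B.3}$$
This follows from [13, Theorem 7] and is stated as Lemma 2 in [12]. Second, if $f$ is sub-Gaussian under $P$ with variance proxy $v$, the variational formula for KL divergence gives
$$(\mathbb E_Qf-\mathbb E_Pf)^2\le2v\,\mathrm{KL}(Q\|P).\tag{B.4}$$

**Stopping.** Stop the protocol as soon as $\max_i\Lambda_i>2$ or $\prod_i\Lambda_i<1/2$. Call the stopped transcript $Z'$. Let $H_i^2$ be the squared Hellinger distance between its laws under $P_0$ and $P_{(i)}$.

By Markov's inequality and (B.3), $P_0(\text{stop})\le C\sum_iH_i^2$. The total variation distance for $Z$ is at most that for $Z'$ plus $P_0(\text{stop})$. Since it is also at most $1$,
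$$\mathrm{TV}^2\le C\sum_iH_i^2.\tag{B.5}$$

Expand $I(Y_i;Z')$ by the chain rule over messages. The inputs are independent given any history, so only messages of machine $i$ contribute. Given the history, such a message contributes the same amount under $P_{(i)}$ and $P_1$. On every history at which the protocol continues, $dP_{(i)}/dP_1\le4$. Therefore
$$I_{P_{(i)}}(Y_i;Z')\le4I_{P_1}(Y_i;Z')\le4I_{P_1}(Y_i;Z).\tag{B.6}$$

**One machine.** Put
$$f(y)=e^{\tau y-\tau^2/2},\qquad M=f(2\tau+T),\qquad\bar f=\min(f,M),\qquad w=(1-M/f)_+.$$
Then $f=\bar f+fw$. Evaluate these functions at $Y_i$, and define
$$\bar w=\mathbb E_{(i)}w,\quad A=\mathbb E_0[\bar f\mid Z']-\mathbb E_0\bar f,\quad R=\mathbb E_0[fw\mid Z']-\bar w,\quad V=\mathbb E_{(i)}[w\mid Z']-\bar w.$$
Since $\Lambda_i=\mathbb E_0[f\mid Z']$ and $\mathbb E_0[fw\mid Z']=\Lambda_i\mathbb E_{(i)}[w\mid Z']$, we have
$$\Lambda_i-1=A+R,\qquad(1-\bar w)(\Lambda_i-1)=A+\Lambda_iV.$$
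Also $0\le w\le1$ and $P_{(i)}(w>0)\le\frac12e^{-T^2/2}$, so $\bar w\le1/2$. Using $(\sqrt x-1)^2\le(x-1)^2/(1+x)$, we obtain
$$H_i^2\le8\,\mathbb E_0A^2+8\min\{\mathbb E_0R^2,\ \mathbb E_{(i)}V^2\}.$$

The function $\bar f$ is $\tau M$-Lipschitz. Gaussian concentration, (B.4) and data processing give
$$\sum_i\mathbb E_0A^2\le2\tau^2M^2I_0=2\tau^2e^{2\tau T+3\tau^2}I_0.$$

It remains to bound the minimum in three ways.

First, $\mathbb E_{(i)}V^2\le\mathbb E_{(i)}w^2\le e^{-T^2/2}$.

Second, $\mathbb E_{(i)}e^{T^2w^2/2}\le2$, so $w$ is sub-Gaussian with variance proxy $C/T^2$. By (B.4) and (B.6), $\sum_i\mathbb E_{(i)}V^2\le CI_1/T^2$.

Third, $w(y)\le\tau(y-2\tau-T)_+$. With $G$ standard normal, this gives
$$\mathbb E_0(fw)^2\le\tau^2e^{\tau^2}\,\mathbb E(G-T)_+^2\le\tau^2e^{\tau^2-T^2/2}.$$
The Cauchy–Schwarz inequality and data processing yield $\sum_i\mathbb E_0R^2\le\tau^2e^{\tau^2-T^2/2}\chi$.

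Substituting these bounds into (B.5) proves the lemma. ∎
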